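# Limits of LR-$C(\alpha)$-type tests: the exact accuracy required of auxiliary estimators in Gaussian ARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate the auxiliary estimators in a likelihood ratio (LR)-type $C(\alpha)$ statistic must be. We test linear restrictions in a stationary Gaussian ARCH model with $m\ge1$ positive ARCH coefficients and at least one zero coefficient. An LR-type statistic adds to the log-likelihood ratio at two auxiliary estimates an arbitrary correction, computed from a fixed number of derivatives and score moments at those estimates.

Let $a$ be the tail index of the observations. Put $\gamma=(a+m)/2$ if the lags with positive coefficients have greatest common divisor one, and $\gamma=a/2$ otherwise. For $0<r\le1/2$, an LR-type statistic that has a chi-square limit for all $n^{r}$-consistent auxiliary estimators exists if and only if $r\gamma>1$. The lower bound holds even if the correction uses the true parameter.

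The statistic of Dufour and Tuvaandorj (2025) attains the bound when $2<\gamma\le3$. For $\gamma>3$ it requires $r>1/3$, and a higher-order version closes the gap. For $\gamma\le2$, root-$n$ consistency is insufficient for every correction. This happens in testing ARCH(1) against ARCH(2) once the ARCH coefficient reaches $(\pi/8)^{1/3}\approx0.732$.

**Keywords:** ARCH; auxiliary estimators; boundary parameters; $C(\alpha)$-type tests; lower bounds; LR tests.

## 1 Introduction

The $C(\alpha)$ statistic of Neyman (1959) allows nuisance parameters to be replaced by any root-$n$ consistent estimates. Dufour and Tuvaandorj (2025), henceforth DT, give the likelihood ratio the same property. They evaluate the criterion at an unrestricted and a restricted auxiliary estimate, and correct each value with the score and Hessian at that point. Under a local quadratic expansion, the resulting LRC$_\alpha$ statistic has a chi-square limit, even on the boundary of the parameter space. Their first application is to Gaussian ARCH models with zero coefficients.

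This paper asks how far that construction can be taken. Could a better correction, perhaps with more derivatives, tolerate less accurate estimates? Does some correction always make root-$n$ consistency sufficient? We answer both questions in the Gaussian ARCH model with both positive and zero coefficients, for linear hypotheses and for estimation errors of order $n^{-r}$, $r\le 1/2$. The answers depend on the index $\gamma$ defined in the abstract.

1. *A lower bound for every correction.* An error of size $h$ in a zero coefficient leaves noise of order at least $(nh^\gamma)^{1/2}$ in the likelihood ratio. No measurable function of a fixed number of derivatives and score moments at the two estimates can remove it.

2. *Attainment.* LRC$_\alpha$ is valid for all $n^r$-consistent estimators exactly when $r\min(\gamma,3)>1$. A version based on higher-order Taylor polynomials is valid whenever $r\gamma>1$.

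3. *The reach of root-$n$ consistency.* It suffices if $\gamma>2$, and otherwise it suffices for no correction. When the positive lags have greatest common divisor one, the condition reads $a+m>4$. Each positive coefficient then saves one moment.

The closest work on the model is Francq and Zakoïan (2007). They derive the boundary limit of the quasi-maximum likelihood estimator under a sixth-moment condition, which they remove for a subclass of GARCH models. They also observe that the information can be infinite on the boundary. Among recent treatments of boundary inference, Lee, Bhattacharya and Subba Rao (2026) start from a quadratic approximation at the root-$n$ scale, and Shedden and Ekvall (2026) give sufficient conditions for score statistics. These papers do not bound what a corrected likelihood ratio can achieve.

It is known that slow preliminary estimates can be offset by iteration (Robinson, 1988; Cheng, 2010) or by higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018). Our higher-order statistic is in that tradition. Balakrishnan, Kennedy and Wasserman (2023) prove minimax lower bounds in terms of the accuracy of nonparametric pilot estimates. Our bound is of a different kind, since it holds at a single, known distribution. Its main step is a quantitative form of the Jacobian argument behind the Darmois–Koopman–Pitman theorem (Koopman, 1936).

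Section 2 defines the class of statistics. Section 3 explains the result for ARCH(2). Section 4 states the theorems, Section 5 applies them to least squares estimates, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** Norms of vectors and tensors are Euclidean, and $v^{\otimes k}$ is the $k$-fold tensor power of $v$. The positive constants $c$ and $C$ may change from line to line. An estimator is $n^r$-consistent if its error is $O_P(n^{-r})$.

## 2 Likelihood ratio $C(\alpha)$-type statistics

We observe $x_{1-p},\dots,x_n$ from
$$x_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\theta_0'z_t,\qquad z_t=(1,y_{t-1},\dots,y_{t-p})',\qquad y_t=x_t^2,$$
where the $\epsilon_t$ are i.i.d. $N(0,1)$ and $\theta_0=(\omega,\alpha_1,\dots,\alpha_p)'\in\Theta=(0,\infty)\times[0,\infty)^p$. The criterion is
$$L_n(\theta)=-\frac1{2n}\sum_{t=1}^n\Big(\log\theta'z_t+\frac{y_t}{\theta'z_t}\Big),$$
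with score $S_n$ and negative Hessian $H_n$. The null hypothesis is $\Psi\theta=\psi_0$, where $\Psi$ has full row rank $q\ge1$. The auxiliary estimates $\hat\theta$ and $\tilde\theta$ lie in $\Theta$, and $\Psi\tilde\theta=\psi_0$.

Let $\xi_t=(y_t,z_t')'$ and
$$M_{n,k}(\theta)=\frac1n\sum_{t=1}^n\Big(\frac{\xi_t}{\theta'z_t}\Big)^{\otimes k}.$$
Contracting this tensor with $(0,\theta')'$ gives $M_{n,k-1}(\theta)$. Moreover, for $i\ge1$,
$$\nabla^iL_n(\theta)=\frac{(-1)^i(i-1)!}{2n}\sum_{t=1}^n\Big(1-\frac{i\,y_t}{\theta'z_t}\Big)\Big(\frac{z_t}{\theta'z_t}\Big)^{\otimes i}.\tag{2.1}$$
Thus $\theta$ and $M_{n,k}(\theta)$ determine all derivatives of order $1,\dots,k-1$. For $k$ large enough, they also determine the sample moments of the individual scores and Hessians up to any given order.

An **LR-type statistic of order $k$** is any statistic
$$T_n=2n\{L_n(\hat\theta)-L_n(\tilde\theta)\}+G_n\big(\hat\theta,\tilde\theta,M_{n,k}(\hat\theta),M_{n,k}(\tilde\theta)\big),\tag{2.2}$$
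where $k\geq1$ is fixed and the $G_n$ are real Borel functions. We call $T_n$ **$r$-robust** at a null parameter $\theta_0$ if $T_n\xrightarrow{d}\chi^2_q$ for every pair of $n^r$-consistent auxiliary estimators. DT's Theorem 4.1 asserts $1/2$-robustness under their regularity conditions.

**Comparison with the LRC$_\alpha$ statistic.** Put $L_n^u=L_n+\frac12S_n'H_n^{-1}S_n$. The DT statistic can be written as
$$\mathrm{LRC}_\alpha=2n\{L_n^u(\hat\theta)-L_n^u(\tilde\theta)\}+\mathrm C_\alpha,\tag{2.3}$$
where
$$\mathrm C_\alpha=nS_n'H_n^{-1}\Psi'\big(\Psi H_n^{-1}I_nH_n^{-1}\Psi'\big)^{-1}\Psi H_n^{-1}S_n$$
is evaluated at $\tilde\theta$. We let $I_n$ be any of the three usual estimators: $H_n$, the matrix $(2n)^{-1}\sum_t z_tz_t'/(\theta'z_t)^2$, or the average outer product of the scores. The statistic may be defined arbitrarily where an inverse does not exist. It is LR-type of order 4.

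**A higher-order version.** Let $P^{(k)}_\vartheta$ be the Taylor polynomial of $L_n$ of degree $k$ at $\vartheta$. Define
$$\mathrm{LRC}^{(k)}_\alpha=2n\Big\{\max_{\|\theta-\hat\theta\|\le1/\log n}P^{(k)}_{\hat\theta}(\theta)-\max_{\|\theta-\tilde\theta\|\le1/\log n,\ \Psi\theta=\psi_0}P^{(k)}_{\tilde\theta}(\theta)\Big\}.\tag{2.4}$$
The maxima are taken in $\mathbb R^{p+1}$, without sign constraints. This statistic is LR-type of order $k+1$.

## 3 A single zero coefficient

Consider testing $\alpha_2=0$ in an ARCH(2) model with $\alpha_1>0$. This section gives a heuristic account, on which the proofs do not rely.

If the auxiliary estimate of $\alpha_2$ equals $h$, the likelihood ratio contains $\sum_t\log(1+hy_{t-2}/\sigma_t^2)$. The ratio $y_{t-2}/\sigma_t^2$ is of order $1/h$ when two things happen together. First, $y_{t-2}$ is of order $1/h$, which has probability about $h^{a/2}$. Second, $\epsilon_{t-1}^2$ is of order $h$, which has probability about $h^{1/2}$. There are therefore about $nh^{\gamma}$ such dates, where $\gamma=(a+1)/2$.

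On these dates the logarithm is not close to a Taylor polynomial. The correction sees only sums of rational functions of the data, and a fixed number of such sums cannot determine a sum of logarithms. Each date adds a little noise that cannot be removed.

Here $a>0$ solves $\alpha_1^{a/2}E|\epsilon_t|^a=1$. Since $E|\epsilon_t|^3=(8/\pi)^{1/2}$ and $E|\epsilon_t|^5=(128/\pi)^{1/2}$, Theorem 4.2 gives the following for stationary parameter values and $r\le1/2$.

| $\alpha_1$ | $\gamma$ | LRC$_\alpha$ is $r$-robust iff | Some LR-type statistic is $r$-robust iff |
|---|---|---|---|
| below $(\pi/128)^{1/5}\approx0.476$ | $\gamma>3$ | $r>1/3$ | $r>1/\gamma$ |
| from $(\pi/128)^{1/5}$ to below $(\pi/8)^{1/3}$ | $2<\gamma\le3$ | $r>1/\gamma$ | $r>1/\gamma$ |
| at least $(\pi/8)^{1/3}\approx0.732$ | $\gamma\le2$ | never | never |

The last row includes processes with finite variance.

## 4 The limits of asymptotic validity

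**Assumption 1** (Stationarity and a boundary parameter). The process is the strictly stationary, nonanticipative solution of the Gaussian ARCH equations. The set $A=\{i:\alpha_i>0\}$ has $m$ elements, with $1\le m<p$, and $\Psi\theta_0=\psi_0$.

Let $g$ be the greatest common divisor of $A$, and let $j$ be the smallest lag outside $A$. The $g$ subsequences of $(x_t)$ along residue classes modulo $g$ are independent ARCH processes. We use two known properties, applied to each subsequence (Kesten, 1973; Basrak, Davis and Mikosch, 2002). The process is strongly mixing at a geometric rate, and for some $a\in(0,\infty)$,
$$u^aP(|x_t|>u)\to c\in(0,\infty)\qquad\text{as }u\to\infty.\tag{4.1}$$
Define
$$\gamma=\begin{cases}(a+m)/2,&g=1,\\ a/2,&g>1.\end{cases}$$

**Theorem 4.1** (Noise that no correction removes). *Let Assumption 1 hold, and fix $k\ge1$ and $B\ge1$. There are constants $C$ and $h_0>0$, depending only on $(\theta_0,k,B)$, with the following property. Let $0<h\le h_0$, and let $\hat\theta,\tilde\theta\in\Theta$ be nonrandom points such that*
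$$\|\hat\theta-\theta_0\|\le Bh,\qquad\|\tilde\theta-\theta_0\|\le Bh,\qquad\hat\alpha_j\ge h,\qquad\tilde\alpha_i=0\ \text{ for }i\notin A.\tag{4.2}$$
*Then every LR-type statistic of order $k$ satisfies*
$$P(|T_n|\le b)\le\frac{C(1+b)}{(nh^\gamma)^{1/2}}\qquad\text{for all }b\ge0\text{ and }n\geq1.$$

**Theorem 4.2** (The exact rate). *Let Assumption 1 hold and let $0<r\le1/2$.*

*(a) If $r\gamma\le1$, no LR-type statistic of any order is $r$-robust, even if $G_n$ depends on $\theta_0$. If $r\gamma<1$, a single pair of $n^r$-consistent auxiliary estimators makes $|T_n|\xrightarrow{p}\infty$ for every such statistic.*

*(b) If $r\gamma>1$, then $\mathrm{LRC}^{(k)}_\alpha$ with $k=\lfloor1/r\rfloor$ is $r$-robust.*

*(c) $\mathrm{LRC}_\alpha$ is $r$-robust if and only if $r\min(\gamma,3)>1$.*

**Remark 4.3.**

(1) Lemmas A.1 and A.2 show that $E\|z_t/\sigma_t^2\|^\nu<\infty$ if and only if $\nu<\gamma$. The information is thus finite exactly when $\gamma>2$. For $\gamma\le2$, DT's Assumption 3 fails, so their theorem is not contradicted. Part (a) shows that no change of correction extends it to this range.

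(2) Suppose $g=1$. Then LRC$_\alpha$ is $1/2$-robust under a finite third moment if $m=1$, under a finite variance if $m=2$, and under a finite mean if $m=3$. For $m\ge4$, no moment condition is needed. In DT's simulation designs the ARCH coefficients sum to at most $0.3$, so fourth moments are finite. The designs covered by Assumption 1 therefore have $\gamma>2$.

(3) By conditioning, Theorem 4.1 applies to any estimates that are independent of the sample, on the event (4.2). It therefore covers calibrated values and estimates from another data set, two uses that DT propose. The proof also allows $G_n$ to use $M_{n,k}$ at any fixed number of further nonrandom points of $\Theta$. Integrating the score between the two estimates by a fixed quadrature rule does not evade the bound.

(4) The lower bound concerns the class (2.2) and the guarantee of validity for all estimators of a given accuracy. It does not cover score-type tests, corrections whose order grows with $n$, or procedures that evaluate the criterion again at updated estimates. It also makes no claim about a particular estimator computed from the same sample.

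## 5 Application to least squares estimates

DT implement their test with constrained least squares estimates. The usual root-$n$ theory for these estimates requires eighth moments (Francq and Zakoïan, 2019, Chapter 6). Theorem 4.2 shows that, under Assumption 1, $a>6$ suffices when the constraints are imposed by projection.

The error of the regression of $y_t$ on $z_t$ is
$$\Big(\sum_t z_tz_t'\Big)^{-1}\sum_t z_t\sigma_t^2(\epsilon_t^2-1).$$
If $a>6$, then $n^{-1}\sum_t z_tz_t'$ has a nonsingular limit. The martingale differences in the second sum have a finite moment of some order $\nu\in(3/2,2]$. By the inequality of von Bahr and Esseen (1965), the error is $O_P(n^{-r})$ with $r=1-1/\nu>1/3$.

Euclidean projection onto the closure of $\Theta$, or onto its intersection with the null hypothesis, does not increase the error. Since $\gamma\ge a/2>3$, part (c) gives $\mathrm{LRC}_\alpha\xrightarrow{d}\chi^2_q$ for the projected estimates.

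## 6 Conclusion

In Gaussian ARCH models with both positive and zero coefficients, a likelihood ratio corrected by a fixed number of derivatives tolerates estimation errors of order $n^{-r}$, $r\le1/2$, exactly when $r>1/\gamma$. The DT correction is optimal in this sense for $2<\gamma\le3$ and can be improved for $\gamma>3$. For $\gamma\le2$, no such correction gives the likelihood ratio the defining property of a $C(\alpha)$ statistic, namely validity under root-$n$ consistency alone.

## A Proofs

Write $\eta_t=\epsilon_t^2$ and $w_t=z_t/\sigma_t^2$. Let $\mathcal F_t$ be the $\sigma$-field generated by $(\epsilon_u)_{u\le t}$.

### Three lemmas

The first lemma uses the averaging over level sets that is familiar from proofs of the max-flow min-cut theorem.

**Lemma A.1.** *$E\|w_t\|^\nu<\infty$ for $0<\nu<\gamma$.*

*Proof.* If $g>1$, use $\|w_t\|\le\|z_t\|/\omega$ and (4.1). Suppose $g=1$. There is then a $k_0$ such that every integer greater than $k_0$ is a sum of elements of $A$. Put
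$$N=p+m(k_0+2p),\qquad\Xi=\prod_{u=-N}^{-1}\max(1,\eta_u),\qquad\Lambda=\sum_{u=-N}^{-1}\log^+(1/\eta_u).$$
We first show that
$$\|w_0\|\le C\,\Xi\exp(\Lambda/m).\tag{A.1}$$

Let $\rho=\max\{1,\max_{i\in A}1/\alpha_i\}$. For $u\le0$, set
$$\lambda_u=\log(\rho^u\sigma_u^2/\sigma_0^2),\qquad\mu_u=\lambda_u+\log\eta_u.$$
Since $y_{u-i}\le\rho\sigma_u^2$ for $i\in A$, we have $\mu_{u-i}\le\lambda_u$ for $i\in A$. For $\ell\ge0$ define
$$U=\{-N\le u\le0:\lambda_u\le\ell\},\qquad V=\{-N\le u\le-1:\mu_u\le\ell<\lambda_u\}.$$
Then $0\in U$, and
$$u\in U,\ \ i\in A,\ \ u-i\ge-N\quad\Longrightarrow\quad\mu_{u-i}\le\ell\ \text{ and }\ u-i\in U\cup V.\tag{A.2}$$
The integral of $|V|$ over $\ell\ge0$ is at most $\Lambda$. We may therefore fix $\ell\le\Lambda/m+1$ for which $|V|\le m-1$.

Split $[-N,-p-1]$ into $m$ intervals of $k_0+2p$ integers each. One of them, say $[v_0-k_0-p,\ v_0+p-1]$, does not meet $V$. Let $u$ be the smallest element of $U\cap[v_0,0]$. The $m$ points $u-i$, $i\in A$, cannot all lie in $V$, so by (A.2) one lies in $U$. By minimality that point is below $v_0$, and hence $u\le v_0+p-1$.

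Each $v\in[v_0-k_0-p,\ v_0-k_0-1]$ can be reached from $u$ by subtracting elements of $A$. The path stays in the chosen interval and so avoids $V$. Repeated use of (A.2) gives $\mu_v\le\ell$, and therefore $y_v\le\rho^Ne^\ell\sigma_0^2$. This holds for $p$ consecutive dates before $-p$. Running the ARCH recursion forward from them and using $\sigma_0^2\ge\omega$ gives (A.1).

Running the recursion forward from date $-N$ instead gives $\|w_0\|\le C\,\Xi\,\|z_{-N}\|$. The vector $z_{-N}$ is independent of $(\Xi,\Lambda)$. Write $\nu=\nu_1+\nu_2$ with $0\le\nu_1<m/2$ and $0\le\nu_2<a/2$. Combining the two bounds,
$$E\|w_0\|^\nu\le C\,E\|z_{-N}\|^{\nu_2}\Big(E\big[\max(1,\eta_0)^\nu\min(1,\eta_0)^{-\nu_1/m}\big]\Big)^N.$$
This is finite by (4.1) and because $\nu_1/m<1/2$. ∎

For a constant $\Gamma\ge2$, let $E_u$ be the event
$$1\le hy_u\le2,\qquad h\sigma_u^2\ge1/\Gamma,\qquad\sigma^2_{u+j}\le\Gamma,\qquad hy_v\le\Gamma\ \text{ for }0<|v-u|\le p.\tag{A.3}$$
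Viewed as conditions on the sequence $(y_v)$, only the first involves $y_u$, because $\alpha_j=0$. Let $\mathcal S$ be the set of multiples of $p+1$ in $[1,n-p]$, and put $N_n=\sum_{u\in\mathcal S}1_{E_u}$.

**Lemma A.2.** *For a suitable $\Gamma$ and all small $h$, $P(E_0)\ge ch^\gamma$ and*
$$P(N_n<cnh^\gamma)\le C/(nh^\gamma).$$
*In particular, $E\|w_t\|^\gamma=\infty$.*

*Proof.* Let $p_0=\max A$. By (4.1) and a union bound, for $K_1$ large the event
$$\{hy_{-p_0}\ge1\}\cap\{hy_v\le K_1\text{ for }-p_0-p\le v\le-p_0\}$$
has probability at least $ch^{a/2}$. On this event, impose the following conditions successively for $v=-p_0+1,\dots,p$:

- $\eta_v\le h$ if $v\in j-A$;
- $1\le h\sigma_0^2\eta_0\le2$ if $v=0$;
- $\eta_v\le1$ otherwise.

The $m$ dates in $j-A$ all lie in this range and differ from $0$. The recursion gives $h\sigma_v^2\le K_2$ throughout the range, for a constant $K_2$, and $h\sigma_0^2\ge\alpha_{p_0}$. Each condition of the first kind has conditional probability at least $ch^{1/2}$. Each of the others has conditional probability at least $c$. Also $y_{j-i}\le K_2$ for $i\in A$, so $\sigma_j^2$ is bounded. Hence $P(E_0)\ge ch^{(a+m)/2}$ for $\Gamma$ large, which is the first claim when $g=1$.

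If $g>1$, then $j=1$. Repeat the construction with $\eta_v\le1$ in place of $\eta_v\le h$. It shows that the conditions in (A.3) that concern $(y_v)_{v\in g\mathbb Z}$ hold with probability at least $ch^{a/2}$. Independently, with probability at least $1/2$, all $y_v$ with $|v|\le p$ and $v\notin g\mathbb Z$ are below a fixed constant. This bounds $\sigma_1^2$ and gives the first claim.

On $E_0$ we have $\|w_j\|\ge1/(\Gamma h)$. Thus $\|w_t\|$ has a tail at least of order $u^{-\gamma}$, and its moment of order $\gamma$ is infinite.

For the count, write the model as a linear recursion for $(y_t,\dots,y_{t-p+1})'$ with i.i.d. random matrices. Stationarity implies that their top Lyapunov exponent is negative (Bougerol and Picard, 1992). Hence, for some $\delta,\varrho\in(0,1)$, the $\delta$-th moment of the norm of a product of $l$ of these matrices is at most $C\varrho^l$. Iterating the recursion gives
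$$E[y_{t+l}^\delta\mid\mathcal F_t]\le C\{1+\varrho^l(y_t+\dots+y_{t-p+1})^\delta\}.$$
Apply this at $t=p$ on $E_0$ and use Markov's inequality. For $l>p$,
$$P(E_0\cap E_l)\le CP(E_0)(h^\delta+\varrho^l).$$
Use this bound for $l\le C_1\log(1/h)$, and geometric mixing for larger $l$. If $C_1$ is large, the covariances at the larger lags sum to at most $Ch^\gamma\le CP(E_0)$. It follows that $\operatorname{Var}N_n\le CnP(E_0)$. Chebyshev's inequality completes the proof, the finitely many $n$ with $\mathcal S$ empty being absorbed in $C$. ∎

The last lemma is deterministic. Fix integers $d,K\ge1$ and constants $0<c_0<c_1$. Let $\mathcal R$ be the set of functions $P/Q$ on $[1,2]$, where $P$ and $Q$ are polynomials of degree at most $d$, $Q$ has nonnegative coefficients, and $Q(1)=1$. Note that $1\le Q\le2^d$ on $[1,2]$. Let $\mathcal B$ be the set of functions
$$s\mapsto\sum_{i=1}^p\frac{\beta_i}{1+\beta_is},\qquad\beta\in[0,c_1]^p,\quad\max_i\beta_i\ge c_0.$$

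**Lemma A.3.** *(i) The number $\kappa=\inf\{\|\phi-R'\|_\infty:\phi\in\mathcal B,\ R\in\mathcal R\}$ is positive.*

*(ii) For $b=1,\dots,K+1$, let $R_b:[1,2]\to\mathbb R^K$ have components in $\mathcal R$ with a common denominator $Q_b$. Let $f_b$ be twice continuously differentiable, with $|f_b'|,|f_b''|\le2p$ and with $f_b'$ within uniform distance $\kappa/2$ of $\mathcal B$. Put*
$$D(s)=\sum_bf_b(s_b),\qquad Y(s)=\sum_bR_b(s_b).$$
*Then, for every Borel function $G$,*
$$\int_{[1,2]^{K+1}}\{D(s)-G(Y(s))\}^2\,ds\ge c,$$
*where $c>0$ depends only on $(p,d,K,c_0,c_1)$.*

*Proof.* (i) Suppose the infimum is zero, and take a minimizing sequence. Subtracting constants, we may assume $R(1)=0$. Then $R$, and hence $P=RQ$, is bounded along the sequence. A subsequence of the coefficients of $P$ and $Q$ and of the vectors $\beta$ converges. In the limit, $\phi=R'$ on $[1,2]$, and hence as rational functions. This is impossible: $\phi$ has a nonzero residue at $-1/\max_i\beta_i$, while the derivative of a rational function has only zero residues.

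(ii) We construct a bounded function that is orthogonal to every function of $Y$ but not to $D$.

Column $b$ of the Jacobian of $Y$ is $R_b'(s_b)$. Let $l\le K$ be the largest size of a minor that is not identically zero, with $l=0$ if there is none. After relabeling, such a minor occupies the first $l$ rows and columns. Consider the upper left $l\times(l+1)$ block. For $b\le l+1$, let $X_b$ be $(-1)^b$ times the determinant of this block with column $b$ deleted. An empty determinant equals one. Set $X_b=0$ for $b>l+1$.

The vector field $X$ is not identically zero. Since $X_b$ does not depend on $s_b$, we have $\operatorname{div}X=0$. For each component $Y_i$, the product $X\cdot\nabla Y_i$ is, up to sign, a determinant of size $l+1$. This determinant either has a repeated row or is a minor of the Jacobian. Hence
$$X\cdot\nabla Y_i=0\qquad\text{for all }i.$$

Rescale $X$ so that $\max_b\|X_b\|_\infty=1$. Each $X_b$ is a polynomial of bounded degree divided by $\prod_{b'}Q_{b'}(s_{b'})^2$. By equivalence of norms on polynomials of bounded degree, $\|\nabla X\|_\infty\le C$. Therefore
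$$\Delta=X\cdot\nabla D=\sum_bX_bf_b'(s_b)$$
has Lipschitz constant at most $C$.

Choose $b$ and a point at which $|X_b|=1$, and vary only $s_b$. Then $X_b$ stays fixed, while every other component of $X$ is a linear function of $R_b'(s_b)$. Along this segment, $\Delta=\pm(f_b'-R')$ for some $R\in\mathcal R$. By (i), $\|\Delta\|_\infty\ge\kappa/2$. Since $\Delta$ is Lipschitz, there is a smooth function $\varphi$, compactly supported in the open cube, with
$$\|\nabla\varphi\|_\infty\le C,\qquad\Big|\int\varphi\Delta\Big|\ge c.$$

Put $\zeta=X\cdot\nabla\varphi$, so that $|\zeta|\le C$. For smooth $G$, integration by parts gives
$$\int G(Y)\zeta=-\int\varphi\operatorname{div}\{G(Y)X\}=0.$$
The image of the signed measure $\zeta\,ds$ under $Y$ is thus zero. Hence $\int G(Y)\zeta=0$ for every Borel $G$ with $G(Y)$ integrable. On the other hand, $\int D\zeta=-\int\varphi\Delta$. Therefore
$$c\le\Big|\int\{D-G(Y)\}\zeta\Big|\le C\|D-G(Y)\|_{L^2}.$$
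If $G(Y)$ is not integrable, the claim is trivial. ∎

### Theorem 4.1

The averages $n^{-1}\sum_t y_t/\theta'z_t$ at $\hat\theta$ and $\tilde\theta$ are functions of $\mathbf M=(M_{n,k}(\hat\theta),M_{n,k}(\tilde\theta))$. Hence, for some Borel function $\bar G_n$,
$$T_n=-\sum_{t=1}^n\log\frac{\hat\theta'z_t}{\tilde\theta'z_t}+\bar G_n(\mathbf M).\tag{A.4}$$

*Step 1: conditioning.* Call $u\in\mathcal S$ *selected* if $E_u$ occurs. Let $\mathcal G$ be generated by the set of selected dates and by all $y_v$, $1-p\le v\le n$, at dates that are not selected.

No factor of the likelihood involves two dates of $\mathcal S$. Given the $y_v$ with $v\notin\mathcal S$, the variables $y_u$, $u\in\mathcal S$, are therefore independent, with densities proportional to
$$y_u^{-1/2}\exp\Big(-\frac{y_u}{2\sigma_u^2}\Big)\prod_{i\in A}\sigma_{u+i}^{-1}\exp\Big(-\frac{y_{u+i}}{2\sigma_{u+i}^2}\Big).\tag{A.5}$$
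Under the same conditioning, $E_u$ is either impossible or equal to $\{1\le hy_u\le2\}$. So, given $\mathcal G$, the variables $s_u=hy_u$ at selected dates are independent, with densities proportional to (A.5) on $[1,2]$.

By (A.3), $y_u/\sigma_u^2\le2\Gamma$ and $y_{u+i}/\sigma_{u+i}^2\le\Gamma/\alpha_i$ for $i\in A$. Each $\sigma_{u+i}^2$ changes by a factor of at most two as $s_u$ ranges over $[1,2]$. The conditional densities of the $s_u$ are thus bounded below by a positive constant.

*Step 2: dependence on the selected observations.* Up to $\mathcal G$-measurable terms, $\mathbf M$ equals $\sum_uR_u(s_u)$, where the sum is over selected dates and $R_u$ collects the terms $t=u,\dots,u+p$. The components of $R_u$ belong to $\mathcal R$ with $d=(2p+1)k$. Their common denominator is proportional to
$$\prod_{i=1}^p\big(\hat\theta'z_{u+i}\ \tilde\theta'z_{u+i}\big)^k.$$
Their number is $K=2(p+2)^k$.

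Likewise, up to a $\mathcal G$-measurable term, the sum in (A.4) equals $\sum_uf_u(s_u)$, where
$$f_u(s_u)=\sum_{i=1}^p\big\{\log\hat\theta'z_{u+i}-\log\tilde\theta'z_{u+i}\big\}.$$
Each logarithm has as its argument an affine function of $s_u$ with nonnegative coefficients. Hence $|f_u'|,|f_u''|\le2p$.

Take $h$ small enough that every positive coordinate of $\theta_0$ is at most twice the corresponding coordinates of $\hat\theta$ and $\tilde\theta$. By (A.3), $\|z_{u+i}\|\le C/h$ for $1\le i\le p$.

For $i\in A$, both $\hat\theta'z_{u+i}$ and $\tilde\theta'z_{u+i}$ are at least $c/h$, and they differ by at most $C$. Also $|\hat\alpha_i-\tilde\alpha_i|\le2Bh$. The contribution of lag $i$ to $f_u'$ is therefore
$$\frac1h\Big(\frac{\hat\alpha_i}{\hat\theta'z_{u+i}}-\frac{\tilde\alpha_i}{\tilde\theta'z_{u+i}}\Big)=O(h).$$

For $i\notin A$, the term $\tilde\theta'z_{u+i}$ does not depend on $s_u$. Write $\hat\theta'z_{u+i}=v_i+(\hat\alpha_i/h)s_u$, where $v_i\ge\omega/2$. The contribution of lag $i$ is
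$$\frac{\beta_i}{1+\beta_is_u},\qquad\beta_i=\frac{\hat\alpha_i}{hv_i}\le\frac{2B}\omega.$$
For lag $j$ we also have $v_j\le\sigma_{u+j}^2+Bh\|z_{u+j}\|\le C$, so $\beta_j\ge c$.

Thus $f_u'$ is within $O(h)$ of $\mathcal B$, for constants $c_0,c_1$ that do not depend on $h$. Choose $h_0$ so that this distance is at most $\kappa/2$.

*Step 3: accumulation of noise.* Arrange the selected dates, in order, in $J=\lfloor N_n/(K+1)\rfloor$ groups of size $K+1$. Add the observations at the leftover dates to $\mathcal G$. For group $l$, let $D_l$ and $Y_l$ be the sums of $f_u(s_u)$ and $R_u(s_u)$ over the group, and put
$$\mathcal V_l=\operatorname{Var}(D_l\mid\mathcal G,Y_l).$$
Step 1 and Lemma A.3 give $E[\mathcal V_l\mid\mathcal G]\ge c$. Given $\mathcal G$, the $\mathcal V_l$ are independent. They are bounded, because the range of $D_l$ has length at most $2p(K+1)$. By Chebyshev's inequality and Lemma A.2,
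$$P\Big(\sum_{l\le J}\mathcal V_l<cnh^\gamma\Big)\le\frac C{nh^\gamma}.\tag{A.6}$$

Now condition on $\mathcal G$ and on $Y_1,\dots,Y_J$. This fixes $\mathbf M$, so $T_n$ equals a constant minus $\sum_lD_l$. The $D_l$ remain independent, with bounded ranges and variances $\mathcal V_l$. By the Berry–Esseen theorem, the conditional probability that $|T_n|\le b$ is at most $C(1+b)(\sum_l\mathcal V_l)^{-1/2}$. Together with (A.6), this proves the theorem when $nh^\gamma\ge1$. Otherwise the bound is trivial. ∎

### Theorem 4.2

*Part (a).* Take $\tilde\theta=\theta_0$. Let $\hat\theta$ be $\theta_0$ with $\alpha_j$ replaced by $h=\tau n^{-r}$, where $\tau>0$ is fixed. Both are $n^r$-consistent, and (4.2) holds with $B=1$. For large $n$, Theorem 4.1 gives
$$P(|T_n|\le b)\le C(1+b)\,\tau^{-\gamma/2}\,n^{(r\gamma-1)/2},$$
where $C$ does not depend on $\tau$ or on $G_n$. If $r\gamma<1$, the bound tends to zero for every $b$. If $r\gamma=1$, let $b$ be the median of $\chi^2_q$ and choose $\tau$ so that the bound is below $1/4$. In both cases $T_n$ does not converge to $\chi_q^2$.

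*Part (b).* Here $2\le k\le1/r<\gamma$. Choose $\nu$ and $r'$ with
$$1/r<\nu<\min(\gamma,k+1),\qquad1/\nu<r'<r.$$
Let $B_n$ be the closed ball in $\mathbb R^{p+1}$ with center $\theta_0$ and radius $n^{-r'}$. It contains both auxiliary estimates with probability tending to one.

By Lemma A.1, $\sum_t(1+\eta_t)\|w_t\|^\nu=O_P(n)$. Hence $n^{-r'}\max_t\|w_t\|=o_P(1)$, and $\theta'z_t/\sigma_t^2\to1$ in probability, uniformly in $t\le n$ and $\theta\in B_n$. In particular, $L_n$ is defined on all of $B_n$ with probability tending to one.

By (2.1) and the ergodic theorem, $\nabla^iL_n$ converges in probability to a constant tensor, uniformly on $B_n$, for $2\le i\le k$. In the same way, $H_n$ and each choice of $I_n$ converge uniformly on $B_n$ to
$$H=\tfrac12E[w_tw_t'].$$
This matrix is positive definite because $(y_{t-1},\dots,y_{t-p})$ has a density. By the martingale central limit theorem, $S=S_n(\theta_0)$ satisfies $n^{1/2}S\xrightarrow{d}N(0,H)$.

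Since $k+1>\nu$, Taylor's theorem and (2.1) give, with probability tending to one,
$$\sup_{\vartheta,\theta\in B_n}n\,|P^{(k)}_\vartheta(\theta)-L_n(\theta)|\le C\sum_t(1+\eta_t)\big(n^{-r'}\|w_t\|\big)^{\nu}=O_P(n^{1-r'\nu})=o_P(1).\tag{A.7}$$
Also, uniformly on $B_n$,
$$L_n(\theta_0+v)=L_n(\theta_0)+S'v-\tfrac12v'\{H+o_P(1)\}v.\tag{A.8}$$

Let $\mathcal E$ be either $\mathbb R^{p+1}$ or the kernel of $\Psi$. Uniformly in $\vartheta\in B_n$, the Hessian of $P_\vartheta^{(k)}$ is $-H+o_P(1)$ on the ball of radius $1/\log n$ about $\vartheta$. So this polynomial is concave on that ball, which contains $B_n$ for large $n$.

By (A.7), (A.8) and $r'<1/2$, the polynomial is smaller everywhere on the boundary of $B_n$ than at $\theta_0$, with probability tending to one. Its maximum over the intersection of the larger ball with $\theta_0+\mathcal E$ is therefore attained inside $B_n$. By (A.7) and (A.8) again, the maximum equals
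$$L_n(\theta_0)+\max_{v\in\mathcal E}\big(S'v-\tfrac12v'Hv\big)+o_P(n^{-1}).\tag{A.9}$$
Subtracting the two versions of (A.9) gives
$$\mathrm{LRC}^{(k)}_\alpha=\mathcal Q_n+o_P(1),\qquad\mathcal Q_n=nS'H^{-1}\Psi'(\Psi H^{-1}\Psi')^{-1}\Psi H^{-1}S\xrightarrow{d}\chi^2_q.$$

*Part (c).* Suppose $r\min(\gamma,3)>1$. The proof of (b) applies with $k=2$. For $\mathcal E=\mathbb R^{p+1}$, the maximum in (A.9) is $L_n^u(\vartheta)$. It is attained at
$$\vartheta^+=\vartheta+H_n(\vartheta)^{-1}S_n(\vartheta).$$
Since the leading terms of (A.9) do not depend on $\vartheta$, the first term of (2.3) is $o_P(1)$.

By (A.7)–(A.9) and the positive definiteness of $H$, we have $\vartheta^+=\theta_0+H^{-1}S+o_P(n^{-1/2})$. Because $\Psi\tilde\theta=\Psi\theta_0$, it follows that
$$\Psi H_n(\tilde\theta)^{-1}S_n(\tilde\theta)=\Psi H^{-1}S+o_P(n^{-1/2}).$$
Thus $\mathrm C_\alpha=\mathcal Q_n+o_P(1)$, and $\mathrm{LRC}_\alpha$ is $r$-robust.

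For the converse, the case $r\gamma\le1$ is covered by (a). It remains to treat $\gamma>3$ and $r\le1/3$. Use the estimates from (a) with $h=\tau n^{-1/3}$, which are $n^r$-consistent.

The proof of (b), applied with rate $1/3$, shows that $\nabla^3L_n$ converges uniformly on $B_n$. By (2.1), its limit is $2E[w_t^{\otimes3}]$. Expanding the score gives
$$\hat\theta^+=\theta_0+H_n(\hat\theta)^{-1}S+O_P(h^2)=\theta_0+H^{-1}S+o_P(n^{-1/2}).$$
Hence $n^{1/3}(\hat\theta^+-\hat\theta)$ converges in probability to $-\tau$ times the unit vector of the coordinate $\alpha_j$. Put $\mu=E(y_{t-j}/\sigma_t^2)^3\in(0,\infty)$. A third-order expansion about $\hat\theta$, followed by (A.8), yields
$$nL_n^u(\hat\theta)=nP^{(2)}_{\hat\theta}(\hat\theta^+)=nL_n(\hat\theta^+)+\tfrac13\tau^3\mu+o_P(1)=nL_n^u(\theta_0)+\tfrac13\tau^3\mu+o_P(1).$$
At $\tilde\theta=\theta_0$ we have $\mathrm C_\alpha=\mathcal Q_n+o_P(1)$. By (2.3),
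$$\mathrm{LRC}_\alpha\xrightarrow{d}\chi^2_q+\tfrac23\tau^3\mu,$$
so the statistic is not $r$-robust. ∎
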